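# Maximizing Nonmonotone Submodular Functions under a Matroid Constraint by Ranking-Based Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Evolutionary algorithms usually learn only which of two search points is fitter, whereas the best algorithms for nonmonotone submodular functions compute with fitness values. We study how much is lost by discarding the values. Call a value-oracle algorithm *sparse* if, on a matroid with $n$ elements and rank $k$, it evaluates polynomially many sets, each of size at most $kn^c$ for a constant $c<1$. Let $\rho$ be the supremum of the ratios that sparse algorithms achieve for non-negative submodular functions, even on partition matroids and with unlimited computation. For every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm that only compares sets, feasible or not, and achieves an expected $(\rho-\varepsilon)$-approximation on every matroid. In particular, comparisons suffice for a $(0.401-\varepsilon)$-approximation without monotonicity or symmetry. The degree of the polynomial depends on $\varepsilon$. We do not settle whether value queries of unrestricted size can beat $\rho$.

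**Keywords**

Submodular functions, matroid constraints, approximation, ranking-based black-box complexity, comparison oracle, theory.

## 1 Introduction

Selection in an evolutionary algorithm typically depends only on the order of the fitness values. This makes the algorithm invariant under increasing transformations of the fitness, but it also discards information. For submodular functions the loss looks serious. The strongest known algorithms average marginal values over many random sets and take weighted combinations of the results. Comparisons support neither operation.

Friedrich and Neumann (2015) proved approximation guarantees for the (1+1) EA and the GSEMO on monotone and on symmetric submodular functions under matroid constraints. They asked about the black-box complexity of these problems and about functions with neither property. We address the question behind both: can an algorithm that only ranks search points be as good as one that sees their values?

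We consider the problem $\max\{f(S):S\in\mathcal I\}$, where $M=(X,\mathcal I)$ is a matroid with $n$ elements and rank $k$, given by an independence oracle. We use the following notions.

- *Submodular functions.* The function $f:2^X\to\mathbb R_{\ge0}$ satisfies $f(S\cup T)+f(S\cap T)\le f(S)+f(T)$ for all $S,T$. Nothing else is assumed.
- *Approximation.* An algorithm achieves ratio $\alpha$ if it returns an independent set of expected value at least $\alpha\cdot\mathrm{OPT}$.
- *Ranking-based algorithms.* Such an algorithm accesses $f$ only by asking whether $f(S)\le f(T)$ (compare Doerr and Winzen, 2014). The sets need not be independent.
- *Sparse algorithms.* Such an algorithm sees exact values and may use randomness and unlimited computation. It makes polynomially many queries, each of size at most $kn^c$ for some constant $c<1$.
- *The ratio $\rho$.* This is the supremum of the ratios that sparse algorithms achieve for all non-negative submodular functions on all partition matroids.

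For nonmonotone functions, local search achieves $1/4-\varepsilon$ (Lee et al., 2009). Random greedy algorithms, which rely mainly on the order of marginal values, reach about $0.283$ (Buchbinder et al., 2014) and $0.305$ (Chen et al., 2024). Without constraints, a variant of the GSEMO reaches nearly $1/3$ (Qian et al., 2019).

With values, Buchbinder and Feldman (2024) achieve $0.401$, and polynomially many queries cannot beat $8/17$ (Feldman and Kuhnle, 2026). Recent preprints report further improvements and an optimal threshold when values are available (Aggarwal and Lu, 2026; arXiv:2612.50790). We do not use these preprints and have not determined whether their algorithms are sparse.

Comparison oracles have been studied for learning set functions (Balcan et al., 2016), linear optimization (Cohen-Addad et al., 2026), and symmetric submodular minimization (Fox and Woodruff, 2026). The closest earlier work carries continuous greedy over to comparisons for *monotone* functions under a matroid constraint (arXiv:2612.48037).

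We prove the following statements.

- For every fixed $\varepsilon>0$, a polynomial-time ranking-based algorithm achieves ratio $\rho-\varepsilon$ for all non-negative submodular functions on all matroids (Theorem 2). Every guarantee of a sparse algorithm, including any found in the future, therefore carries over to comparisons.
- The ratio is at least $0.401-\varepsilon$ (Corollary 1).
- The algorithm can be made sparse itself. Among sparse algorithms, values and comparisons thus have the same optimal ratio (Corollary 2).

The main tool is a merging procedure modeled on Huffman (1952). It bounds all marginal values in a set from above, almost tightly in total, using comparisons and constantly many coarse measurements. An online learner (Zinkevich, 2003) uses these bounds to make a vector of frequencies indistinguishable from an optimal solution, in the spirit of Trevisan et al. (2009). If this produces no good solution, the run yields an instance that defeats every sparse algorithm.

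That last step adapts the hiding constructions of Nemhauser and Wolsey (1978) and Vondrák (2013). Proving optimality without knowing the optimal ratio follows the example of Raghavendra (2008).

Section 2 describes the setting and the algorithm. Section 3 shows how to estimate marginal values. Section 4 gives the lower bound for sparse algorithms, and Section 5 gives the matching guarantee. Section 6 discusses open problems.

## 2 Preliminaries

### 2.1 Submodular Functions and Matroids

Write $z_+=\max\{z,0\}$, $z_-=\max\{-z,0\}$, and $d_u(R)=f(R+u)-f(R-u)$. For $y\in[0,1]^X$, the random set $R(y)$ contains each element $u$ independently with probability $y_u$. The multilinear extension is $F(y)=\mathbb E f(R(y))$, and $\partial_uF(y)=\mathbb E\,d_u(R(y))$.

A smooth function on a box is *DR* if all its second partial derivatives are nonpositive. It is then concave along non-negative directions. The function $F$ is DR, and substituting affine maps with non-negative coefficients preserves this property.

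Let $P$ be the convex hull of the independent sets. We use two known facts.

- Given $y\in P$, randomized pipage rounding returns in polynomial time, without accessing $f$, an independent set of expected value at least $F(y)$ (Calinescu et al., 2011; Vondrák, 2013).
- Euclidean projection onto $P$ takes polynomial time (Groenevelt, 1991).

LEMMA 1:

*(a) For every set $R$, both $\sum_{u\in R}d_u(R)_+$ and $\sum_{u\notin R}d_u(R)_-$ are at most $f(R)$. Hence*
$$\sum_u y_u\,\mathbb E\,d_u(R(y))_+\le F(y),\qquad \sum_u(1-y_u)\,\mathbb E\,d_u(R(y))_-\le F(y).$$

*(b) Let $H\ge0$ be DR on a box. Let $w'$ arise from $w$ by moving all coordinates up, or all down, each by at most a fraction $\theta$ of its distance to the boundary in that direction. Then $H(w')\ge(1-\theta)H(w)$.*

*(c) If $b\ge1$ and $y\in bP\cap[0,1]^X$, then $F(y)\le b\cdot\mathrm{OPT}$.*

PROOF: For (a), remove all elements of $R$ with positive marginal value, or add all outside elements with negative marginal value. Then use submodularity and $f\ge0$. For (b), write $w'=(1-\theta)w+\theta w''$ with $w''$ in the box and use concavity. For (c), rounding gives $F(y/b)\le\mathrm{OPT}$, and (b) gives $F(y/b)\ge F(y)/b$. □

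In the analysis we scale $f$ so that $\mathrm{OPT}=1$. Large marginal values are removed by partial enumeration, as in Sviridenko (2004). Fix a constant $\gamma>0$. Starting from $G=\emptyset$, add elements of an optimal solution as long as one of them increases $f$ by more than $\gamma$. Then $|G|\le1/\gamma$, and the remaining optimal elements lie in
$$X'=\{u\notin G: G+u\in\mathcal I,\ f(G+u)\le f(G)+\gamma\}.$$
This set is an initial segment of the candidates sorted by $f(G+u)$. We can therefore try all $n^{O(1/\gamma)}$ possibilities for $(G,X')$.

We replace $f$ by $f(G\cup\cdot)$, contract $G$ in the matroid, and restrict to $X'$. From now on, **all marginal values are at most $\gamma$**, the set $O$ is optimal with $f(O)=1$, and $o$ is its indicator vector. The symbol $n$ keeps its original value.

### 2.2 Algorithms

Fix $\varepsilon\le1/10$ with $1/\varepsilon$ an integer, and put $C=2/\varepsilon+2$. Like an estimation-of-distribution algorithm, our algorithm maintains a frequency vector $x\in P$. It examines $x$ on $1/\varepsilon$ *scales*, given by consecutive pairs of constants
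$$\varepsilon=\delta_1>\delta_2>\dots>\delta_{1/\varepsilon+1},$$
all reciprocals of integers.

Consider one scale $(\delta,\delta')=(\delta_i,\delta_{i+1})$. Put $B=1/\delta+C+2$ and $\sigma=\varepsilon\delta/2$. Let $a_1<\dots<a_m$ be the multiples of $\varepsilon\delta$ in $[\delta,1)$. The scale has further positive constants $\kappa,h,K,\omega$, which are chosen in Section 5. They satisfy
$$\sigma/h\in\mathbb N,\quad h\le\min\{\kappa,\varepsilon\sigma\},\quad 2B\delta'\le\varepsilon^2,\quad \gamma\le\omega,\quad \lceil B/\omega\rceil\gamma\le\varepsilon. \tag{1}$$

*Classes.* The *light* elements form the set $A_0=\{u:x_u<\delta'\}$. The set $A$ of *heavy* elements starts as $\{u:x_u\ge\delta\}$. We prune it up to $\lceil B/\omega\rceil$ times. Each time we remove an element maximizing $f(A-u)$, provided that this increases $f$.

By Lemma 1(c), every subset of the initial set has value at most $1/\delta$. Marginal values only increase during pruning. If one of them were still below $-\omega$ at the end, every removal would have gained more than $\omega$, which is impossible. Thus
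$$f(S)\le1/\delta\quad\text{and}\quad |d_u(S)|\le\omega\qquad\text{for all }S\subseteq A,\ u\in A. \tag{2}$$
We put $u\in A$ into the class $A_j$ for the largest $j$ with $a_j\le x_u$.

*Test points.* For $g=(s,t)\in[0,1]^m\times[0,C]$, write $g_j=s_j$ and $g_0=t$. Define $y(g)_u=s_j$ for $u\in A_j$ with $j\ge1$, define $y(g)_u=tx_u$ for $u\in A_0$, and set all other coordinates to zero.

Among the points whose coordinates are multiples of $h$, let $\Gamma$ consist of those in $[\sigma,1-\sigma]^m\times[\sigma,C]$. Let $\Gamma^*$ consist of those with $s\le a$ and $t\le1$. For $g\in\Gamma^*$ we have $y(g)\le x$, so $y(g)\in P$.

*Scores.* Let $g\in\Gamma$ and $u\in A_j$. Sample $R=R(y(g))$, and form $Y$ by keeping each element of $R\cap A_j$ independently with probability $h/g_j$. Apply the procedure of Section 3 to the pair $(R+u,Y+u)$, obtaining a number $\beta_u$. Set
$$\operatorname{score}(u,g)=\begin{cases}(1-\varepsilon)\beta_u,&j\ge1,\\(\beta_u)_+,&j=0.\end{cases}$$

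**Algorithm 1** One run of the ranking-based algorithm

1. Set $x:=0$. Every scale starts with an empty list of landmarks.
2. **Repeat** $n^4$ times:
   - Set $v:=0$.
   - **For** every scale:
     - Form $A_0,\dots,A_m$.
     - Round $y(g)$ for every $g\in\Gamma^*$, keeping the best set seen so far.
     - For all $g\in\Gamma$, $0\le j\le m$, and $u\in A_j$, add $\frac{\varepsilon}{|\Gamma|}\lambda_{j,g}\operatorname{score}(u,g)$ to $v_u$.
     - Extend the list of landmarks as the advice prescribes.
   - Replace $x$ by the projection of $x+v/n^2$ onto $P$.

A run depends on $(G,X')$, on weights $\lambda_{j,g}$ for every scale, and on an advice string of $O(\log n)$ bits described in Section 3.2. The weights are multiples of $n^{-2}$ of absolute value at most $\Lambda=2B/\kappa$.

The full algorithm fixes its random bits, performs the run for every choice of these inputs, and returns the best set found. For fixed $\varepsilon$ there are polynomially many runs. If $n$ is below a constant depending on $\varepsilon$, it compares all independent sets instead.

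## 3 Estimating Marginal Values by Comparisons

Fix sets $Y\subseteq R$. For $W\subseteq Y$, put
$$d(W)=f(R)-f(R\setminus W),$$
and abbreviate $d_u=d_u(R)=d(\{u\})$. By submodularity, $d$ is superadditive on disjoint sets. Its values can be compared with each other and with zero.

### 3.1 Merging

Suppose that a *meter* supplies estimates $\hat d(W)$. Their error may be far larger than any single $d_u$, so we apply the meter only to a few blocks. We treat $Y^+=\{u\in Y:d_u>0\}$ and $Y^-=Y\setminus Y^+$ separately.

In each part, start with singleton blocks and merge two blocks at a time until at most $K$ remain, where $K\ge2$ is an integer. Write the merges as $Z_i=U_i\cup V_i$ for $1\le i\le N$. Ties are broken by a fixed rule.

*Positive part.* Merge the two blocks with the smallest values of $d$, named so that $d(U_i)\le d(V_i)$. Give each final block $Z$ the number $\beta(Z)=\hat d(Z)+4\omega$, clipped to $[0,B]$. With the convention $\beta(Z_{N+1})=2B/K$, set for $i=N,\dots,1$
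$$\beta(U_i)=\beta(Z_i)/2,\qquad \beta(V_i)=\beta(Z_{i+1})/2.$$
Return $\beta_u=\beta(\{u\})$.

*Negative part.* Put $\bar d(W)=d(W)_-$, which is subadditive on disjoint sets. Merge the two blocks with the smallest values of $\bar d$, named so that $\bar d(V_i)\le\bar d(U_i)$. Give each final block the number $\ell(Z)=-\hat d(Z)-4\omega$, clipped to $[0,B]$. For $i=N,\dots,1$, first set $\ell(U_i)=\ell(Z_i)/2$, and then set
$$\ell(V_i)=\begin{cases}0,&i=1\text{ or }V_i=Z_{i-1},\\ \ell(Z_{i-1})/2,&\text{otherwise.}\end{cases}$$
In the second case $\ell(Z_{i-1})$ is already known, because $Z_{i-1}$ is final, is used in a later merge, or equals $U_i$. Return $\beta_u=-\ell(\{u\})$.

LEMMA 2: *Let $Y'\in\{Y^+,Y^-\}$. We always have $\beta_u\ge0$ on $Y^+$, $\beta_u\le0$ on $Y^-$, and $\sum_{u\in Y'}|\beta_u|\le(K+1)B$. Suppose in addition that $f(R\setminus W)\le B$ and $|\hat d(W)-d(W)|\le4\omega$ for all $W\subseteq Y'$. Then*
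$$\beta_u\ge d_u\quad(u\in Y'),\qquad \sum_{u\in Y'}\beta_u\le d(Y')+\xi,\qquad\text{where }\ \xi=\frac{B}{K-1}+8K\omega.$$

PROOF: If there is no merge, the claims follow directly from superadditivity. Assume $N\ge1$.

In the positive part, undoing merge $i$ changes the total by $(\beta(Z_{i+1})-\beta(Z_i))/2$. These changes telescope, so
$$\sum_{u\in Y^+}\beta_u\le\sum_{Z\text{ final}}\beta(Z)+B/K.$$
This gives the unconditional bound. With an accurate meter, the sum over the final blocks is at most $d(Y^+)+8K\omega$.

We check $\beta\ge d$ in the order of assignment. Superadditivity gives $d(U_i)\le d(Z_i)/2$. After merge $i$, every block has value at least $d(V_i)$. Hence $d(V_i)\le d(U_{i+1})\le d(Z_{i+1})/2$ for $i<N$, and $d(V_N)\le d(Y^+)/K\le B/K$.

In the negative part, put $\ell(Z_0)=0$. Then $\ell(V_i)=\ell(Z_{i-1})/2$ holds in every case, since both sides vanish when $V_i=Z_{i-1}$. Telescoping gives
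$$\sum_{u\in Y^-}\ell(\{u\})=\sum_{Z\text{ final}}\ell(Z)-\ell(Z_N)/2,$$
which implies the unconditional bound.

Subadditivity gives $\bar d(U_i)\ge\bar d(Z_i)/2$. If $i>1$ and $V_i\ne Z_{i-1}$, then $V_i$ was available but not chosen in merge $i-1$. In that case $\bar d(V_i)\ge\bar d(U_{i-1})\ge\bar d(Z_{i-1})/2$. It follows that $\ell\le\bar d$ on all blocks.

Finally, $\ell(Z_N)/2\le\bar d(U_N)$, and $\bar d(U_N)$ is at most the value of each of the other $K-1$ final blocks. Therefore
$$\sum_{u\in Y^-}\ell(\{u\})\ge\Big(1-\frac1{K-1}\Big)\sum_{Z\text{ final}}\bar d(Z)-8K\omega\ge\Big(1-\frac1{K-1}\Big)\bar d(Y^-)-8K\omega.$$
Since $\bar d(Y^-)\le B$, this is at least $-d(Y^-)-\xi$. □

### 3.2 Landmarks

Each scale keeps a list of sets called *landmarks*. Let $\varphi(S)$ be the number of landmarks with value at most $f(S)$. The meter returns
$$\hat d(W)=\omega\big(\varphi(R)-\varphi(R\setminus W)\big),$$
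which needs only comparisons.

The *cells* are the intervals $[i\omega,(i+1)\omega)$ with $0\le i\omega\le B$. A cell is *occupied* if it contains the value of a landmark. The *chain* of a set $S\subseteq A\cup A_0$ consists of its prefixes in a fixed order that lists the heavy elements first.

The *correct advice* acts as follows. At the end of an iteration, it considers the chains of all sets passed to the meter. For each unoccupied cell containing the value of one of their prefixes, it adds one such prefix as a landmark. No cell receives two landmarks, so each scale has at most $B/\omega+1$ additions in the whole run. An addition is specified by an iteration, a measured set, and a prefix length. For any fixed random bits, the correct advice thus has $O(\log n)$ bits.

For the analysis we define an *ideal meter*. It returns the exact value $d(W)$ if the chain of $R$ or of $R\setminus W$ visits an unoccupied cell, and returns $\hat d(W)$ otherwise. Under the correct advice, the two meters agree on all calls made in an iteration, except in a constant number of iterations.

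Call $S\subseteq A\cup A_0$ *tame* if $f(S\cap A)-\omega\le f(S)\le B$.

LEMMA 3: *If $R$ and $R\setminus W$ are tame, the ideal meter has error at most $4\omega$.*

PROOF: We may assume that neither chain visits an unoccupied cell. Let $S$ be one of the two sets. By (2), its chain visits every cell meeting the interval between $f(\emptyset)$ and $f(S\cap A)$.

If $f(S)\ge f(S\cap A)$, the chain also visits every cell between these two values, because upward steps are at most $\gamma\le\omega$. Otherwise the two values differ by at most $\omega$. In both cases, occupied cells cover the interval between $f(\emptyset)$ and $f(S)$ except for length at most $\omega$.

The interval between $f(R)$ and $f(R\setminus W)$ is therefore covered except for length at most $2\omega$. Each occupied cell holds exactly one landmark, and the two boundary cells contribute an error of at most $2\omega$. □

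## 4 Lower Bound for Sparse Algorithms

We now describe instances by constantly many variables. The variables $p_j$ and $q_j$ represent the optimal and the other elements of heavy class $j$. The variables $r$ and $t$ represent the optimal and the other light elements.

A *profile* is a polynomial $H(p,q,t,r)$ on $[0,1]^m\times[0,1]^m\times[0,C]\times[0,1]$ that is DR, is affine in $r$, and satisfies
$$0\le H\le B,\qquad \partial_rH\le1,\qquad \partial_tH\ge-\varepsilon.$$
Its *diagonal* is $\bar H(s,t)=H(s,s,t,0)$, and its *planted value* is $H^*=H(\mathbf 1,\mathbf 0,0,1)$. Its *biases* at $g=(s,t)$ are
$$e_j(g)=(1-a_j)\,\partial_{p_j}H-a_j\,\partial_{q_j}H\quad(j\ge1),\qquad e_0(g)=\partial_rH-\partial_tH,$$
all evaluated at $(s,s,t,0)$. For any such array, put
$$\|e\|=\frac1{|\Gamma|}\sum_{g\in\Gamma}\Big(e_0(g)_++\sum_{j\ge1}|e_j(g)|\Big).$$
This expression is convex and subadditive.

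THEOREM 1: *There is a constant $\kappa>0$, depending only on $\varepsilon$ and $\delta$, with the following property. Suppose that a sparse algorithm achieves ratio $\alpha$ on partition matroids. Then, for every $h$ as in (1), every profile with $\|e\|\le\kappa$ satisfies*
$$\max_{g\in\Gamma^*}\bar H(g)\ge\alpha(1-4\varepsilon)H^*-10\varepsilon.$$

PROOF: We modify $H$ until the planted solution is invisible to typical queries. Throughout, write
$$w=(p,q),\qquad s_j=a_jp_j+(1-a_j)q_j,\qquad Q(s,t)=1-\exp\Big(-t-\sum_js_j\Big).$$
As a function of $(w,t)$, the function $Q$ has positive first and negative second partial derivatives.

*Step 1: Removing the bias.* In this step, hidden constants depend only on $\varepsilon$ and $\delta$.

Consider the first partial derivatives of $H$ at $(s,s,t,0)$ for $(s,t)\in[\sigma,1-\sigma]^m\times[\sigma,C]$. They are nonincreasing, and they have absolute value at most $B/\sigma$. Their oscillations on the grid cells telescope along diagonal lines of cells. Hence the integrals of $|e_j|$ for $j\ge1$ and of $(e_0)_+$ over this box are $O(\kappa+h)=O(\kappa)$.

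Let $(\zeta,\zeta_0)$ have a fixed smooth density supported in $[\sigma,2\sigma]^{m+1}$. For $0\le t\le C-1$, define
$$H^{(1)}(p,q,t,r)=\mathbb E\,H\big((1-3\sigma)p+\zeta,\ (1-3\sigma)q+\zeta,\ t+\zeta_0,\ r\big).$$
This function inherits all inequalities required of a profile. Its biases $e^{(1)}_j$ are integrals of $e_j$ against a fixed smooth kernel. Thus $e^{(1)}_0\le O(\kappa)$. For $j\ge1$, the function $e^{(1)}_j$ and its derivatives up to order two are $O(\kappa)$ in absolute value. Put
$$H^{(2)}=H^{(1)}-\sum_{j\ge1}(p_j-q_j)\,e_j^{(1)}(s,t)+\varepsilon\big(2+(2-r)Q(s,t)+(4-r)t\big).$$

The operator $(1-a_j)\partial_{p_j}-a_j\partial_{q_j}$ maps $s$ to $0$ and $p_j-q_j$ to $1$. So the biases of $H^{(2)}$ vanish identically for $j\ge1$.

Choose $\kappa$ so small that the last term of $H^{(2)}$ dominates the $O(\kappa)$ errors. Then all second partial derivatives of $H^{(2)}$ are strictly negative, except that $\partial_r^2H^{(2)}=0$. Moreover,
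$$H^{(2)}\ge H^{(1)}+\varepsilon,\qquad \partial_tH^{(2)}\ge\varepsilon,\qquad \partial_rH^{(2)}\le1-\varepsilon t,\qquad e_0^{(2)}\le-3\varepsilon.$$
From now on, constants may depend on $H$.

*Step 2: Hiding the heavy elements.* Let $z=\|p-q\|_2$ and
$$E(w,t)=H^{(2)}(s,s,t,0)-H^{(2)}(p,q,t,0).$$
Both $E$ and its gradient vanish where $p=q$. Hence $E=O(z^2)$ and $\nabla E=O(z)$.

Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. For small $z_0>0$, put $\psi=\vartheta(\ln z/\ln z_0)$, with $\psi=1$ at $z=0$. Then $\psi=1$ for $z\le z_0$ and $\psi=0$ for $z\ge\sqrt{z_0}$. Its derivatives of order $i\in\{1,2\}$ are $O(z^{-i}/|\ln z_0|)$. Define
$$H^{(3)}=H^{(2)}+(1-r)\,\psi E.$$

As $z_0\to0$, the function $\psi E$ and its gradient tend to zero uniformly. Up to an error $O(1/|\ln z_0|)$, the Hessian of $H^{(3)}$ in $(w,t)$ is a convex combination of the Hessians of
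$$H^{(2)}(w,t,1),\qquad H^{(2)}(w,t,0),\qquad H^{(2)}(s,s,t,0).$$
All three have strictly negative entries on the compact domain. For small enough $z_0$, the function $H^{(3)}$ is therefore non-negative and DR, with $\partial_tH^{(3)}\ge0$ and $\partial_rH^{(3)}\le3/2-\varepsilon t$. For $z\le z_0$ and $r=0$, it also satisfies
$$H^{(3)}=H^{(2)}(s,s,t,0),\qquad \partial_tH^{(3)}-\partial_rH^{(3)}\ge2\varepsilon. \tag{3}$$

*Step 3: Hiding the light elements.* Let $\tau$ be smooth, concave, and nondecreasing, with $\tau(t)=t$ on $[0,2/\varepsilon]$ and $\tau$ constant on $[C-1,\infty)$. Since $\partial_tH^{(3)}\ge0$, the function
$$H^{(4)}(w,t,r)=H^{(3)}(w,\tau(t),r)$$
is DR for all $t\ge0$.

Put $U(w,t)=\partial_tH^{(4)}(w,t,0)$ and $D(w,t)=\partial_rH^{(4)}(w,t,0)$. Both are nonincreasing in every variable. For $z\le z_0$ we have $U-D\ge2\varepsilon$. This follows from (3) when $t\le2/\varepsilon$, and from $U\ge0$ and $D\le-1/2$ otherwise.

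Choose a smooth $\chi\ge0$ with $0\le\chi'\le1$ and $\chi(b)=b$ for $b\ge\varepsilon$. For small $\eta>0$, let $\theta$ be smooth and nonincreasing, equal to $1$ on $[0,\eta]$ and to $0$ on $[2\eta,\infty)$. Define
$$\Psi=H^{(4)}+\int_0^r\theta(b)\,\chi\big(U(w,t+b)-D(w,t)\big)\,db+\varepsilon\big(Q(s,t+r)+Q(s,0)\big).$$
This function is non-negative and bounded.

We check that it is DR. The $r$-derivative of its first two terms is
$$D(w,t)+\theta(r)\,\chi\big(U(w,t+r)-D(w,t)\big).$$
This expression is nondecreasing in each of the quantities $D$, $U$, and $\theta$, so it is nonincreasing in every variable. The second partial derivatives of the integral in $(w,t)$ are $O(\eta)$, and those involving $t$ vanish for $t\ge C-1$. For small $\eta$, they are dominated by those of $\varepsilon Q(s,t+r)$ when $t\le C-1$, and by those of $\varepsilon Q(s,0)$ otherwise.

Take $\eta$ also so small that $U(w,t+b)\ge U(w,t)-\varepsilon$ for $0\le b\le\eta$. If $z\le z_0$ and $r\le\eta$, the integrand equals $U(w,t+b)-D(w,t)$. Then
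$$\Psi(w,t,r)=\bar\Psi(s,t+r),\quad\text{where}\quad \bar\Psi(s,t)=H^{(2)}(s,s,\tau(t),0)+\varepsilon\big(Q(s,t)+Q(s,0)\big). \tag{4}$$

*Step 4: The hard instance.* Let $N$ be a large multiple of $1/(\varepsilon\delta)$. Fix an integer $b>1/(1-c)$, where $c$ is the exponent of the sparse algorithm. Take a partition matroid in which part $j\ge1$ has $N$ elements and capacity $a_jN$, and part $0$ has $N^b$ elements and capacity $N$. Plant a uniformly random base.

For a set $S$, let $p_j$ and $q_j$ be the fractions of planted and of other elements of part $j$ that lie in $S$. Let $rN$ and $tN$ be the numbers of planted and of other elements of part $0$ in $S$. Then $S\mapsto\Psi(p,q,t,r)$ is non-negative and submodular. The quantities $s$ and $t+r$ do not depend on the planted base.

Every permitted query has $o(N^b)$ elements. By Hoeffding's inequality for sampling without replacement, a fixed set of this size satisfies $z\le z_0$ and $r\le\eta$ with probability $1-e^{-\Omega(N)}$.

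Run the algorithm on the submodular function $\bar\Psi(s,t+r)$, which does not depend on the planted base. By (4) and a union bound, with probability $1-o(1)$ all its queries and its output have the same values under $\Psi$. The output is independent in the matroid, so letting $N\to\infty$ gives
$$\alpha\,\Psi(\mathbf1,\mathbf0,0,1)\le\max_{s\le a,\ t\le1}\bar\Psi(s,t)\le\max_{s\le a,\ t\le1}H^{(1)}(s,s,t,0)+10\varepsilon. \tag{5}$$

Two applications of Lemma 1(b) show that
$$\Psi(\mathbf1,\mathbf0,0,1)\ge H^{(1)}(\mathbf1,\mathbf0,0,1)\ge(1-2\sigma)^2H^*\ge(1-2\varepsilon)H^*.$$
On the right of (5), the function $H^{(1)}$ averages $\bar H$ over points $g'\le(1+\varepsilon)(a,1)$ whose coordinates are at least $\sigma$. Rounding $(1-\varepsilon)g'$ down to the grid gives $g\in\Gamma^*$ with $(1-2\varepsilon)g'\le g\le g'$. By Lemma 1(b), $\bar H(g)\ge(1-2\varepsilon)\bar H(g')$. Substituting both estimates into (5) proves the theorem. □

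## 5 Upper Bound for the Ranking-Based Algorithm

Fix an iteration and a scale, and condition on everything before that iteration. We associate a profile with the current vector $x$. For $u\in A_j$ with $j\ge1$, put
$$\pi_u=a_j+(1-\varepsilon)(o_u-x_u).$$
Since $(1-\varepsilon)x_u\le a_j\le x_u$, we have $\pi_u\in[0,1]$ and $|\pi_u-o_u|\le2\varepsilon$.

Let $y_u=\pi_up_j+(1-\pi_u)q_j$ on $A_j$ for $j\ge1$, let $y_u=tx_u$ on $A_0$, and let $y_u=0$ elsewhere. With $o'$ the indicator vector of $O\cap A_0$, define
$$H(p,q,t,r)=(1-r)F(y)+rF\big(y+(1-\varepsilon)o'\big).$$

LEMMA 4: *The function $H$ is a profile with $\bar H(g)=F(y(g))$. The average of $H^*$ over the scales is at least $(1-4\varepsilon)(1-2\varepsilon)$.*

PROOF: By (1), the light coordinates of $y$ are at most $\varepsilon/2$. Both arguments of $F$ therefore lie in the cube. They also lie in $BP$, so $0\le H\le B$. Since $F$ is DR, so is $H$.

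We can write
$$\partial_rH=\mathbb E\big[f(R\cup O')-f(R)\big], \tag{6}$$
where $R=R(y)$ and $O'$ contains each $u\in O\cap A_0$ independently with probability $(1-\varepsilon)/(1-y_u)$. The difference in (6) is always at most $f(O'\setminus R)\le1$.

From either argument of $F$, we can move by $\varepsilon/(2\delta')$ times the light part of $x$ without leaving the cube. Concavity and $F\ge0$ give $\partial_tH\ge-2B\delta'/\varepsilon\ge-\varepsilon$.

By Lemma 1(b), $H^*\ge(1-4\varepsilon)f(O\cap(A\cup A_0))$. The sets $W_i=\{u:\delta_{i+1}\le x_u<\delta_i\}$ are disjoint, so submodularity gives
$$\sum_i\big(f(O)-f(O\setminus W_i)\big)\le1.$$
Omitting $W_i$ thus costs at most $\varepsilon$ on average. Pruning costs at most $\lceil B/\omega\rceil\gamma\le\varepsilon$ more. □

Next we show that the scores measure the biases $e$ of this profile. Using the ideal meter, define
$$\hat e_j(g)=\sum_{u\in A_j}(o_u-x_u)\,\mathbb E\operatorname{score}(u,g).$$

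LEMMA 5: *The constants can be chosen, depending only on $\varepsilon$, such that (1) holds and $\|e-\hat e\|\le\kappa/2$ in every iteration and on every scale.*

PROOF: Fix $g\in\Gamma$ and $j$, and let $(R,Y)$ be the sample of Section 2.2. Then $R\setminus Y$ is distributed as $R(y(g-h\mathbf1_j))$, where $\mathbf1_j$ is the $j$th unit vector. Put
$$\Delta_j(g)=\partial_j\bar H(g-h\mathbf1_j)-\partial_j\bar H(g)\ge0.$$
By concavity,
$$\mathbb E\,d(Y)\le h\,\partial_j\bar H(g)+h\Delta_j(g). \tag{7}$$
An element $u\in A_j$ lies in $Y$ with probability $h$ if $j\ge1$, and with probability $hx_u$ if $j=0$. Conditioned on this event, $(R,Y)$ has the distribution of the pair used for its score.

Below, $o(1)$ denotes a bound that tends to zero as $\delta',\gamma\to0$ with the other constants fixed, uniformly over instances.

*Exceptional samples.* Let $R_0=R\cap A_0$. Lemma 1(c) gives $\mathbb E f(R_0)\le C$. The Efron–Stein inequality and Lemma 1(a) give
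$$\operatorname{Var}f(R_0)\le\sum_{u\in A_0}y_u(1-y_u)\,\mathbb E\,d_u(R_0)^2\le\gamma C+C\delta'\,\mathbb E f(R_0)^2.$$
Here the first term bounds the positive marginal values and the second bounds the negative ones. It follows that $\operatorname{Var}f(R_0)=o(1)$.

Put $\nu=\sum_{u\in R_0}d_u(A\cup R_0)_-$. Lemma 1(a) gives $\mathbb E\nu\le2CB\delta'$. Call $R_0$ *good* if $f(R_0)\le C+1$ and $\nu\le\omega$, and *bad* otherwise. The inequalities of Chebyshev, Markov, and Cauchy–Schwarz yield
$$\Pr[\text{bad}]=o(1),\qquad \mathbb E\big[f(R_0)\mathbf1_{\text{bad}}\big]=o(1). \tag{8}$$

If $R_0$ is good, every $S\subseteq A\cup R_0$ satisfies $f(S)\ge f(S\cap A)-\omega$. If in addition $S\supseteq R_0$, then $f(S)\le f(S\cap A)+f(R_0)\le B-1$.

*Heavy classes.* Let $j\ge1$ and $b_u=\mathbb E[\beta_u\mid u\in Y]$. The choice of $\pi_u$ gives
$$e_j(g)=\sum_{u\in A_j}(\pi_u-a_j)\,\partial_uF=(1-\varepsilon)\sum_{u\in A_j}(o_u-x_u)\,\partial_uF,$$
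with derivatives taken at $y(g)$. Consequently,
$$h\,|e_j(g)-\hat e_j(g)|\le h\sum_{u\in A_j}|b_u-\partial_uF|\le\mathbb E\sum_{u\in Y}|\beta_u-d_u|.$$

On good samples all sets $R\setminus W$ with $W\subseteq Y$ are tame. By Lemmas 2 and 3, the inner sum is then at most $d(Y)-\sum_{u\in Y}d_u+2\xi$. The difference $d(Y)-\sum_{u\in Y}d_u$ is non-negative on all samples, and by (7) its expectation is at most $h\Delta_j(g)$.

For bad samples, we use $\sum_{u\in Y}|\beta_u|\le2(K+1)B$. Also, Lemma 1(a) and $h\le g_j\le1-h$ give
$$\mathbb E\Big[\sum_{u\in Y}|d_u|\ \Big|\ R_0\Big]\le2\,\mathbb E[f(R)\mid R_0]\le2\big(B+f(R_0)\big).$$
Together with (8), this proves
$$|e_j(g)-\hat e_j(g)|\le\Delta_j(g)+2\xi/h+o(1). \tag{9}$$

*The light class.* Let $j=0$ and $b_u=\mathbb E\operatorname{score}(u,g)$. On good samples, all sets $R\setminus W$ with $W\subseteq Y^+$ are tame, since their values are at most $f(R)$. On all samples,
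$$0\le d(Y^+)\le d(Y)+\sum_{u\in Y}(d_u)_-.$$
By Lemma 1(a), the last sum has expectation at most $2h\delta'B$. Lemmas 2 and 3, with (7) and (8), therefore give
$$\sum_{u\in A_0}x_ub_u=\frac1h\,\mathbb E\sum_{u\in Y^+}\beta_u\le\partial_0\bar H(g)+\Delta_0(g)+\xi/h+o(1). \tag{10}$$

Now let $R_0$ be good, and let $u\in A_0\setminus R$ have $d_u(R)>0$. Consider a set $S$ obtained from $R+u$ by removing elements whose marginal values in $R+u$ are positive. Then $f(S)\le f(R+u)\le B$. Submodularity also gives $f(S)\ge f(S-u)\ge f(S\cap A)-\omega$. So $S$ is tame, and the score computed from $(R+u,Y+u)$ is at least $d_u(R)$.

The difference in (6) is at most $\sum_{u\in(O\cap A_0)\setminus R}d_u(R)_+$, and it is also at most $1$. Scores of light elements are non-negative. Hence
$$\partial_rH\le\sum_{u\in A_0}o_ub_u+\Pr[\text{bad}].$$
Combining this with (10) yields
$$e_0(g)-\hat e_0(g)\le\Delta_0(g)+\xi/h+o(1). \tag{11}$$

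*Choice of constants.* The terms $\Delta_j$ telescope along grid lines in direction $j$, and the derivatives involved have absolute value at most $2B/\sigma$. By (9) and (11),
$$\|e-\hat e\|\le O(h)+2(m+1)\xi/h+o(1),$$
where the constant in $O(h)$ depends only on $\varepsilon$ and $\delta$.

Given $\delta$, take $\kappa$ from Theorem 1. Then choose, in this order, $h$ small, $K$ large, $\omega$ small, and finally $\delta'$ and an upper bound on $\gamma$ small. This makes the right side at most $\kappa/2$ and ensures (1). The value $\delta'$ starts the next scale. At the end, let $\gamma$ be the smallest of the $1/\varepsilon$ upper bounds. □

THEOREM 2: *For every fixed $\varepsilon>0$, there is a randomized polynomial-time ranking-based algorithm that, for every non-negative submodular function and every matroid, returns an independent set of expected value at least $(\rho-\varepsilon)\,\mathrm{OPT}$.*

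PROOF: Let $\alpha$ be a ratio achieved by a sparse algorithm. We first find suitable weights for each scale.

Let $\mathcal K$ be the set of all pairs $(H,\hat e)$ in which $H$ is a profile and $\hat e$ is an array with $\|e-\hat e\|\le\kappa/2$. This set is convex. Every pair in it satisfies
$$\max_{g\in\Gamma^*}\bar H(g)+\Lambda\|\hat e\|\ge\alpha(1-4\varepsilon)H^*-10\varepsilon.$$
Indeed, Theorem 1 applies if $\|\hat e\|\le\kappa/2$, and otherwise $\Lambda\|\hat e\|\ge B\ge H^*$.

The left side is the maximum of
$$\sum_{g\in\Gamma^*}\mu_g\bar H(g)+\frac1{|\Gamma|}\sum_{g\in\Gamma}\sum_{j=0}^m\lambda_{j,g}\hat e_j(g) \tag{12}$$
over probability vectors $\mu$ and weights with $\lambda_{0,g}\in[0,\Lambda]$ and $\lambda_{j,g}\in[-\Lambda,\Lambda]$ for $j\ge1$. This domain is compact and convex. Expression (12) is bilinear, and together with $H^*$ it involves only finitely many linear functionals of $(H,\hat e)$.

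By the minimax theorem, a single choice of $(\mu,\lambda)$ makes (12) at least $\alpha(1-4\varepsilon)H^*-10\varepsilon$ on all of $\mathcal K$. Scores are bounded by a constant, so the arrays arising in a run have entries $O(n)$. Rounding the weights toward zero to multiples of $n^{-2}$ changes (12) by $O(1/n)$.

Consider the run with these weights, the correct pair $(G,X')$, and the correct advice. Let $T=n^4$. Denote the vectors of iteration $i$ by $x^i$ and $v^i$. Let $\tilde v^i$ be the vector that the ideal meter would produce from the same samples.

Projected gradient ascent with step size $n^{-2}$ satisfies (Zinkevich, 2003)
$$\sum_{i=1}^T\langle v^i,o-x^i\rangle\le\frac{n^2}{2}\|o\|_2^2+\frac1{2n^2}\sum_{i=1}^T\|v^i\|_2^2=O(n^3).$$
We have $\tilde v^i=v^i$ in all but a constant number of iterations, and each exceptional iteration contributes $O(n)$. Thus
$$\frac1T\sum_{i=1}^T\langle\tilde v^i,o-x^i\rangle\le O(1/n). \tag{13}$$

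Conditioned on the past, the expectation of $\langle\tilde v^i,o-x^i\rangle$ is the average over the scales of the second term of (12). The expectation of the first term is at most the expected value of the output, because every $y(g)$ with $g\in\Gamma^*$ is rounded and the best set is kept. By Lemma 5, all pairs arising in the run belong to $\mathcal K$.

Average over iterations and scales, and apply (13) and Lemma 4. The expected value of the output is at least
$$\alpha(1-4\varepsilon)^2(1-2\varepsilon)-10\varepsilon-O(1/n)\ge\alpha-21\varepsilon$$
for large $n$. The algorithm does not depend on $\alpha$. Taking the supremum over $\alpha$ and rescaling $\varepsilon$ completes the proof. □

We give two consequences. The algorithm of Buchbinder and Feldman (2024) estimates the multilinear extension and its gradient at points within a bounded multiple of $P$. Its queries are samples from such points, changed in at most one element. By the Chernoff bound, such a set exceeds size $k\sqrt n$ with probability $2^{-\Omega(\sqrt n)}$. Stopping in that event makes the algorithm sparse at negligible loss, so $\rho\ge0.401$.

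COROLLARY 1: *For every fixed $\varepsilon>0$, a randomized polynomial-time ranking-based algorithm achieves ratio $0.401-\varepsilon$ for non-negative submodular functions under a matroid constraint.*

The same argument applies to Algorithm 1, since $|G|\le k$, $|A|\le k/\delta$, and $\mathbb E|R\cap A_0|\le Ck$. We may stop any run that is about to compare a set larger than $k\sqrt n$. A comparison can be simulated by two value queries, so the resulting algorithm is sparse.

COROLLARY 2: *For non-negative submodular functions under a matroid constraint, the supremum of the ratios of sparse polynomial-time ranking-based algorithms equals that of sparse value-oracle algorithms with unlimited computation. Both equal $\rho$.*

## 6 Discussion and Open Problems

For one matroid constraint and a non-negative submodular fitness function, ranking search points is enough to match every sparse algorithm up to an arbitrarily small constant. If an evolutionary algorithm falls short of $\rho$, its use of ranks alone does not explain the gap.

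Several questions remain open.

- We have not proved optimality against value queries of unrestricted size. In Theorem 1, a query containing a constant fraction of the ground set may expose the planted light elements. We do not know whether such queries improve the worst-case ratio.
- The proof does not determine $\rho$. The cited results place it between $0.401$ and $8/17$.
- The degree of the running time grows very quickly as $\varepsilon$ decreases, and the algorithm is not practical. A degree independent of $\varepsilon$ would be desirable.
- Our guarantees do not apply to the (1+1) EA or the GSEMO. It is open whether mutation and selection alone can reach $\rho$.
- The algorithm compares infeasible sets. It would be interesting to know what comparisons among independent sets achieve.
- We use lossless rounding, which is not available for intersections of several matroids. Whether values help in that setting is not settled here.

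## References

Aggarwal, V., and Lu, Y. (2026). Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.

arXiv:2612.48037. Submodular maximization with comparison oracle: Continuous greedy without values. Preprint.

arXiv:2612.50790. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. Preprint.

Balcan, M.-F., Vitercik, E., and White, C. (2016). Learning combinatorial functions from pairwise comparisons. In *Proceedings of the Conference on Learning Theory*.

Buchbinder, N., and Feldman, M. (2024). Constrained submodular maximization via new bounds for DR-submodular functions. In *Proceedings of the ACM Symposium on Theory of Computing*.

Buchbinder, N., Feldman, M., Naor, J., and Schwartz, R. (2014). Submodular maximization with cardinality constraints. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

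Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. (2011). Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6): 1740–1766.

Chen, Y., Nath, A., Peng, C., and Kuhnle, A. (2024). Discretely beyond 1/e: Guided combinatorial algorithms for submodular maximization. In *Advances in Neural Information Processing Systems*.

Cohen-Addad, V., d'Orsi, T., Gupta, A., Guruganesh, G., Lee, E., Paes Leme, R., Panigrahi, D., Pittu, M. R., Schneider, J., and Woodruff, D. P. (2026). Combinatorial optimization using comparison oracles. arXiv:2511.15142.

Doerr, B., and Winzen, C. (2014). Ranking-based black-box complexity. *Algorithmica*, 68(3): 571–609.

Feldman, M., and Kuhnle, A. (2026). Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387.

Fox, J., and Woodruff, D. P. (2026). Symmetric submodular minimization from comparisons. arXiv:2610.10518.

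Friedrich, T., and Neumann, F. (2015). Maximizing submodular functions under matroid constraints by evolutionary algorithms. *Evolutionary Computation*, 23(4): 543–558.

Groenevelt, H. (1991). Two algorithms for maximizing a separable concave function over a polymatroid feasible region. *European Journal of Operational Research*, 54(2): 227–236.

Huffman, D. A. (1952). A method for the construction of minimum-redundancy codes. *Proceedings of the IRE*, 40(9): 1098–1101.

Lee, J., Mirrokni, V. S., Nagarajan, V., and Sviridenko, M. (2009). Non-monotone submodular maximization under matroid and knapsack constraints. In *Proceedings of the ACM Symposium on Theory of Computing*, pp. 323–332.

Nemhauser, G. L., and Wolsey, L. A. (1978). Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3(3): 177–188.

Qian, C., Yu, Y., Tang, K., Yao, X., and Zhou, Z.-H. (2019). Maximizing submodular or monotone approximately submodular functions by multi-objective evolutionary algorithms. *Artificial Intelligence*, 275: 279–294.

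Raghavendra, P. (2008). Optimal algorithms and inapproximability results for every CSP? In *Proceedings of the ACM Symposium on Theory of Computing*.

Sviridenko, M. (2004). A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters*, 32(1): 41–43.

Trevisan, L., Tulsiani, M., and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. In *Proceedings of the IEEE Conference on Computational Complexity*.

Vondrák, J. (2013). Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 42(1): 265–304.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of the International Conference on Machine Learning*.
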